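# A distributed working set method for model predictive control with communication bounds logarithmic in the accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We consider distributed model predictive control (DMPC) with coupled linear dynamics, a separable positive definite quadratic cost, and local polytopic constraints with the origin in their interiors. Let $W$ be a known bound on the normalized optimal cost when the constraint sets are shrunk by a factor $\beta\le 1$. For relative dual accuracy $\epsilon$, Giselsson's iteration bound for the accelerated dual gradient method is of order $\sqrt W/((1-\beta)\sqrt\epsilon)$. We present a method that returns an exactly feasible trajectory, and multipliers with relative duality gap at most $\epsilon$, after
$$O\Big(W\min\Big\{W,\log\frac{2W}{1-\beta}\Big\}+\log\frac1\epsilon\Big)$$
rounds of neighbor communication. The constant depends only on the horizon, the norms of the dynamics matrices, and the condition number of the cost. It involves neither the number of subsystems nor a Hoffman constant. Each message holds at most one local trajectory and one index. In return, every node stores the model of a larger neighborhood and solves quadratic programs on it exactly. For $\beta\ge1/2$, $\epsilon\le1/16$, and $(1-\beta)\sqrt\epsilon\le1/W$, we show that every deterministic method needs $\Omega(W+\log(1/\epsilon))$ rounds in the worst case. A variant of the method attains this order on path graphs, and on all graphs if long messages are allowed.

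## I. Introduction

A distributed controller must finish its optimization within one sampling period, so the number of communication rounds should be small and known in advance. A priori bounds are usually derived for accelerated gradient methods applied to the dual problem. They combine the $O(1/k^2)$ convergence rate with an estimate of the optimal Lagrange multipliers, see [10], [11]. In [9] the rate $O(1/k^3)$ is obtained for quadratic functions over an $\ell_1$ ball, using a centralized method. All these bounds grow as a power of $1/\epsilon$, where $\epsilon$ is the accuracy.

For DMPC, an accelerated dual method is given in [5], and matrix step sizes are introduced in [3], [4]. The closest work is that of Giselsson [3]. For initial conditions in the feasible set scaled by $\beta<1$, [3, Theorem 3] gives an iteration bound of order $\sqrt W/((1-\beta)\sqrt\epsilon)$, with $W$ as defined in Section II and a factor that depends on the problem matrices. In [7] a distributed dual gradient method is shown to converge linearly. Its rate depends on Hoffman constants, which are hard to estimate and deteriorate when constraints are nearly dependent. The exponential decay of sensitivity in [13] requires linearly independent active constraints. Methods based on active sets are found in [8], where constraints travel through the whole network, and in [14], which uses a coordinator.

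In this paper we treat the problem and the accuracy criterion of [3] with a different algorithm. The factor $1/\sqrt\epsilon$ is replaced by an additive term $\log(1/\epsilon)$, whose coefficient does not depend on the inequality constraints. The factor $1/(1-\beta)$ is replaced by a logarithm, which is capped so that the bound stays finite on the boundary of the feasible set. The dependence on $W$ is stronger than in [3], and a lower bound shows that at least linear growth in $W$ is unavoidable at high accuracy. To our knowledge, no earlier bound for this problem is logarithmic in the accuracy and independent of both the network size and Hoffman-type constants.

Several ingredients have earlier sources. That the cost limits which constraints can be active is used in [6], [12]. Adding constraints in batches during logarithmically many passes goes back to Clarkson [1], whose method is randomized. We also use Chebyshev approximation of inverses [2], localized system responses as in [16], pipelined flooding [15], and a discrete form of the hole-filling argument [17]. The main new step is a relaxation that needs no measurements from nodes outside a small working set. With this relaxation, the optimal multiplier mass outside the working set shrinks by a factor $2/3$ in every pass, however degenerate the constraints are.

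## II. Problem setup

We use the formulation of [3]. There are $M$ subsystems with dynamics
$$x^i_{t+1}=\sum_{j=1}^M\big(A_{ij}x_t^j+B_{ij}u_t^j\big),\qquad x_0^i=\bar x_i,$$
where $A=(A_{ij})$ and $B=(B_{ij})$ are sparse. For a horizon $N\ge2$, the vector $\mathbf y_i$ collects $x_1^i,\dots,x_{N-1}^i$ and $u_0^i,\dots,u_{N-1}^i$. The optimal control problem is
$$V_N(\bar x):=\min_{\mathbf y}\ \tfrac12\mathbf y^T\mathbf H\mathbf y\quad\text{s.t.}\quad \mathbf A\mathbf y=\mathbf b\bar x,\quad \mathbf C\mathbf y\le\mathbf d. \tag{1}$$
The equality constraints are the dynamics for $t=0,\dots,N-2$. The matrix $\mathbf H=\operatorname{blkdiag}(\mathbf H_i)$ holds the positive definite state and input weights, and $\mathbf C=\operatorname{blkdiag}(\mathbf C_i)$. We have $\mathbf d>0$, so each polytope
$$Y_i=\{\mathbf y_i\mid \mathbf C_i\mathbf y_i\le\mathbf d_i\}$$
has the origin in its interior. The solution of (1) is denoted by $\mathbf y^*$. The dual function is
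$$D_N(\bar x,\lambda,\mu)=-\tfrac12\|\mathbf A^T\lambda+\mathbf C^T\mu\|^2_{\mathbf H^{-1}}-\lambda^T\mathbf b\bar x-\mu^T\mathbf d,$$
and the accuracy criterion of [3] is
$$V_N(\bar x)-D_N(\bar x,\lambda,\mu)\le\epsilon V_N(\bar x),\qquad \mu\ge0. \tag{2}$$

### A. Assumptions and definitions

Let $\varrho>0$ be the largest number such that $\|\mathbf y_i\|_{\mathbf H_i}\le\varrho$ implies $\mathbf y_i\in Y_i$ for every $i$.

*Definition 1:* For $\beta\in(0,1]$ and an integer $W\ge1$, the set $\mathbb X(\beta,W)$ consists of those $\bar x$ for which some $\mathbf y^\beta$ satisfies
$$\mathbf A\mathbf y^\beta=\mathbf b\bar x,\qquad \mathbf C\mathbf y^\beta\le\beta\mathbf d,\qquad\|\mathbf y^\beta\|_{\mathbf H}^2\le W\varrho^2 .$$

*Remark 1:* This covers every initial condition treated in [3]. There, $\mathbb X_N$ is the set of $\bar x$ for which (1) is feasible, $\frac12\bar x^TP\bar x$ is the optimal value without inequality constraints, and $\kappa$ satisfies $V_N(\bar x)\le\frac\kappa2\bar x^TP\bar x$ on $\mathbb X_N$. If $\bar x\in\beta\mathbb X_N$, take $\mathbf y^\beta$ to be $\beta$ times the solution for $\bar x/\beta$. This shows that $\bar x\in\mathbb X(\beta,W)$ whenever
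$$W\ge\kappa\,\bar x^TP\bar x/\varrho^2 .$$

*Assumption 1:* Nodes $i\ne j$ are neighbors if one of $A_{ij},A_{ji},B_{ij},B_{ji}$ is nonzero. In each synchronous round, a node may send one message to each neighbor. Node $i$ measures only $\bar x_i$ and must produce its own blocks of the output. The model and the parameters $W,\beta,\epsilon$ are available offline. Local computations are exact and are not counted.

A message is *short* if it holds one vector of dimension at most $\max_j\dim\mathbf y_j$ and one node index. An iteration of the method in [3] consists of two rounds of short messages.

### B. Notation

We write $\|v\|_L^2=v^TLv$. The set of nodes within graph distance $r$ of node $i$ is $\mathcal B(i,r)$. A block matrix has *radius* $r$ if its $(i,j)$ block vanishes for $j\notin\mathcal B(i,r)$. In particular, $\mathbf A$ and $\mathbf b$ have radius one.

Replacing $\mathbf y$ by $\mathbf H^{1/2}\mathbf y/\varrho$ and dividing the cost by $\varrho^2$ is a local change of variables that preserves relative accuracy. We keep the same symbols and assume from now on that
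$$\mathbf H=I,\qquad\text{and every }Y_i\text{ contains the unit ball.}$$
Let $\mathcal K$ be the null space of $\mathbf A$, let $\Pi_0$ be the orthogonal projector onto $\mathcal K$, and let $\Phi=\mathbf A\mathbf A^T$.

Two elementary facts are used repeatedly. If $\mathbf A\mathbf y=\mathbf b\bar x$, then
$$\tfrac12\|\mathbf y\|^2-D_N(\bar x,\lambda,\mu)=\tfrac12\|\mathbf y+\mathbf A^T\lambda+\mathbf C^T\mu\|^2+\mu^T(\mathbf d-\mathbf C\mathbf y). \tag{3}$$
If $w'$ is the minimum-norm point of a convex set that contains $w$, then
$$\|w'\|^2+\|w-w'\|^2\le\|w\|^2. \tag{4}$$

## III. Distributed algorithm

The algorithm first approximates the solution without inequality constraints. It then finds a small set of nodes that contains all active constraints, and finally computes the correction that these constraints require.

We begin with a local projector onto $\mathcal K$. Let $Gv$ be the solution of $\mathbf A\mathbf y=v$ in which all inputs are zero. Then $\mathbf AG=I$, so $\Phi$ is positive definite. Forward and backward simulation apply $G$ and $G^T$ in $N-2$ rounds. Define
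$$\xi=\sqrt{\operatorname{cond}\Phi},\qquad\tau=\|G\|\|\mathbf A\|,\qquad \ell_\eta=N-1+2\Big\lceil\frac\xi2\ln\frac{2\tau}\eta\Big\rceil,\qquad \ell=\ell_{1/4}. \tag{5}$$
The integer $\ell$ is the only system constant in our bound. The pseudoinverse has the smallest norm among right inverses, so in terms of the original data
$$1\le\xi\le\tau\le\sqrt{\operatorname{cond}\mathbf H}\,\big(1+\|A\|+\|B\|\big)\sum_{t=0}^{N-2}\|A\|^t .$$
Note also that $\ell\ge5$ and $\ell\ge2\xi$.

*Proposition 1:* For $\eta\in(0,1/4]$ there is a right inverse $E_\eta$ of $\mathbf A$ with radius $\ell_\eta-1$. Both $E_\eta$ and $E_\eta^T$ can be applied in $\ell_\eta-1$ rounds of short messages. The matrix $\Pi_\eta=I-E_\eta\mathbf A$ is a projector onto $\mathcal K$, and
$$\|\Pi_\eta-\Pi_0\|\le\eta,\qquad\|\Pi_\eta\|^2\le1+\eta^2 .$$

*Proof.* Let $r=\lceil\frac\xi2\ln(2\tau/\eta)\rceil$. The standard Chebyshev construction gives a polynomial $q(t)=1-tg(t)$ of degree at most $r$ with $|q|\le2e^{-2r/\xi}\le\eta/\tau$ on the spectrum of $\Phi$. Put
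$$E_\eta=\mathbf A^Tg(\Phi)+Gq(\Phi).$$
Then $\mathbf AE_\eta=I$, so $\Pi_\eta$ is a projector onto $\mathcal K$. With $v'=\mathbf A^Tg(\Phi)v$ we have
$$E_\eta v=v'+G(v-\mathbf Av'),\qquad E_\eta^Tw=G^Tw+g(\Phi)\mathbf A(w-\mathbf A^TG^Tw).$$
Each formula takes at most $2r+N-2$ rounds, which also gives the radius.

Since $\Pi_0G=G-\mathbf A^T\Phi^{-1}$, we get
$$\Pi_\eta-\Pi_0=-\Pi_0Gq(\Phi)\mathbf A.$$
This matrix has norm at most $\eta$ and vanishes on $\mathcal K$. Hence $\|\Pi_\eta w\|\le\|\Pi_0w\|+\eta\|(I-\Pi_0)w\|\le\sqrt{1+\eta^2}\,\|w\|$. □

We write $E=E_{1/4}$ and $\Pi=\Pi_{1/4}$, so $\Pi$ has radius $\ell$. Until the end of Section V we fix $\epsilon\in(0,1]$ and $\bar x\in\mathbb X(\beta,W)$. The reference trajectory is
$$\hat{\mathbf y}=E_\eta\mathbf b\bar x,\qquad\eta=\sqrt\epsilon/4 .$$
It satisfies the dynamics exactly. For every $\mathbf y$ with $\mathbf A\mathbf y=\mathbf b\bar x$ we have $\hat{\mathbf y}=(I-\Pi_\eta)\mathbf y$, and therefore
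$$\|\hat{\mathbf y}\|\le\tfrac54\|\mathbf y\|,\qquad\|\mathbf y-\hat{\mathbf y}\|\le\tfrac54\|\mathbf y\|,\qquad\|\Pi_0\hat{\mathbf y}\|\le\eta\|\mathbf y\|. \tag{6}$$
Let $F_0=\{i:\|\hat{\mathbf y}_i\|>1/4\}$ and $w^\beta=\mathbf y^\beta-\hat{\mathbf y}$. Applying (6) to $\mathbf y^\beta$ gives
$$|F_0|\le32W,\qquad\|w^\beta\|^2\le2W. \tag{7}$$

Next we introduce the relaxation. For a working set $S\supseteq F_0$, define
$$Z_j(S)=\begin{cases}Y_j-\hat{\mathbf y}_j,&j\in S,\\ \tfrac54Y_j,&j\notin S,\end{cases}$$
and
$$w(S)=\arg\min\big\{\tfrac12\|w\|^2\ \big|\ w\in\mathcal K,\ w_j\in Z_j(S)\text{ for all }j\big\}. \tag{8}$$
This problem uses $\hat{\mathbf y}_j$ only for $j\in S$. When $S$ contains all nodes we call the solution $w^*$. Thus $\hat{\mathbf y}+w^*$ is the projection of $\hat{\mathbf y}$ onto the feasible set of (1).

For $j\notin F_0$ we have $\pm\hat{\mathbf y}_j\in\frac14Y_j$, so $Y_j-\hat{\mathbf y}_j\subseteq\frac54Y_j$ by convexity. The feasible set of (8) therefore shrinks as $S$ grows, and
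$$\|w(S)\|^2\le\|w^*\|^2\le\|w^\beta\|^2\le2W. \tag{9}$$
Node $i$ approximates (8) by solving, with $r_1=106\ell W$,
$$\min\big\{\tfrac12\|w\|^2\ \big|\ (\mathbf Aw)_j=0,\ w_j\in Z_j(S)\text{ for }j\in\mathcal B(i,r_1)\big\}. \tag{10}$$

For the final stage, given a set of nodes $F$, let
$$\mathcal V(F)=\{v\mid\hat{\mathbf y}_j+(\Pi v)_j\in Y_j\text{ for }j\in F\}.$$
This polyhedron contains $w^*$. With $J=\lceil\log_3(12\sqrt{W/\epsilon})\rceil$ and $z^0=0$, consider the recursion
$$v^t=\operatorname{proj}_{\mathcal V(F)}\big((I-\Pi^T)z^{t-1}\big),\qquad z^t=\Pi v^t,\qquad t=1,\dots,J. \tag{11}$$
Let $\mu\ge0$ be the minimum-norm Lagrange multiplier of the last projection, extended by zero outside $F$. It satisfies
$$v^J-(I-\Pi^T)z^{J-1}+\Pi^T\mathbf C^T\mu=0,\qquad\mu^T\big(\mathbf d-\mathbf C(\hat{\mathbf y}+z^J)\big)=0. \tag{12}$$

The *record* of node $j$ is the short message $(j,\hat{\mathbf y}_j)$. To *flood* a set $F$, each node in $F$ starts with its own record. In every round, each node sends to all neighbors one record of the current flood that it holds and has not yet sent, if it has one. The following fact is classical [15].

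*Proposition 2:* If $|F|\le\nu$, then after $r+\nu$ rounds every node $i$ holds the records of $F\cap\mathcal B(i,r)$.

*Proof.* Fix a record and a path $j_0,j_1,\dots$ from its source. We show by induction on $t$ that after round $t$, node $j_a$ has sent this record or at least $t-a$ others. This is trivial for $t=0$. Suppose that $j_a$ has not sent the record after round $t$. If it sends something in round $t$, the claim follows from the claim for $t-1$. If it is idle, then $a\ge1$ and it has already sent everything that $j_{a-1}$ sent in the first $t-1$ rounds, which is at least $t-a$ records. As there are at most $\nu-1$ other records, $j_a$ sends the record by round $a+\nu$. □

Finally, let
$$p=\min\Big\{32W,\ \Big\lceil\frac52\ln\frac{64W}{1-\beta}\Big\rceil\Big\}, \tag{13}$$
where $p=32W$ if $\beta=1$.

**Algorithm 1: Distributed working set method**

1) Compute $\hat{\mathbf y}=E_\eta\mathbf b\bar x$. Each node checks whether it belongs to $F_0$.
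2) For $k=0,\dots,p$:
   - Flood $F_k$ for $r_1+64W$ rounds, and put $S_k=F_0\cup\dots\cup F_k$.
   - Node $i$ solves (10) with $S=S_k$ and keeps its own block $\tilde w_i^k$.
   - Put $F_{k+1}=F_0\cup\{i:\|\tilde w_i^k\|>3/8\}$.
3) Put $F=F_{p+1}$ and $r_2=2\ell(64W+J)$. Flood $F$ for $r_2+64W$ rounds. Node $i$ then runs (11) internally, with $F\cap\mathcal B(i,r_2)$ in place of $F$, and keeps $z_i^J$ and $\mu_i$.
4) Return $\mathbf y=\hat{\mathbf y}+z^J$, $\mu$, and $\lambda=-E^T(\mathbf y+\mathbf C^T\mu)$.

*Remark 2:* The solution of (10) vanishes outside $\mathcal B(i,r_1+1)$. The iterates $v^t,z^t$ of node $i$ in step 3 vanish outside $\mathcal B(i,r_2+2\ell J)$. Apart from a few scalars computed offline, a node thus needs the model only within distance $O(\ell(W+\log(1/\epsilon)))$. This neighborhood can be large. Communication is saved at the price of more storage and computation than in [3].

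## IV. Locality and Lagrange multiplier bounds

We first show that the local problems (10) are accurate. Given a node $i$, *shell* $a\ge1$ is the set $\mathcal B(i,2\ell a)\setminus\mathcal B(i,2\ell(a-1))$. The truncation error contracts across every shell in which no constraint is active, and the cost limits the number of other shells.

*Lemma 1:* Let $S\supseteq F_0$ and let $w'$ solve (10) for node $i$. Then $\|w_i'-w_i(S)\|\le1/8$.

*Proof.* Put $w=w(S)$ and $e=w'-w$. Since (10) is a relaxation of (8), we get $\|w'\|^2+\|e\|^2\le\|w\|^2\le2W$ from (4) and (9).

For $j\notin F_0$, the set $Z_j(S)$ contains the ball of radius $3/4$ about the origin. Each of $w$ and $w'$ has fewer than $4W$ blocks of norm at least $3/4$. By (7), both $w_j$ and $w_j'$ are therefore interior points of $Z_j(S)$, except at no more than $40W$ nodes. At least $13W$ of the shells $1,\dots,53W$ contain no exceptional node.

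Fix such a shell $a$ and put $r=(2a-1)\ell$. Let $\bar e$ equal $e$ on $\mathcal B(i,r)$ and zero elsewhere, and let
$$h=\Pi\bar e=\bar e-E\mathbf A\bar e\in\mathcal K.$$
Because $\mathbf Ae$ vanishes on $\mathcal B(i,r_1)$, the vector $\mathbf A\bar e$ is supported at distances $r$ and $r+1$ from $i$. The matrix $E$ has radius $\ell-1$, so $E\mathbf A\bar e$ is supported in shell $a$. Hence $h=e$ on $\mathcal B(i,2\ell(a-1))$, and $h=0$ outside $\mathcal B(i,2\ell a)$.

For small $t>0$, the point $w+th$ is feasible in (8) and $w'-th$ is feasible in (10). Indeed, on the inner ball their blocks are convex combinations of $w_j$ and $w_j'$, on the shell they are small perturbations of interior points, and further out they are unchanged. Optimality gives $w^Th\ge0\ge (w')^Th$, so $e^Th\le0$.

Let $\mathcal E_a$ be the squared norm of $e$ on $\mathcal B(i,2\ell a)$. Split $e^Th$ between the inner ball and the shell, and use $\|h\|^2\le\|\Pi\|^2\mathcal E_a\le\frac43\mathcal E_a$. This gives
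$$\mathcal E_{a-1}^2\le\tfrac43(\mathcal E_a-\mathcal E_{a-1})\mathcal E_a .$$
Equivalently, $(3\mathcal E_{a-1}-2\mathcal E_a)(\mathcal E_{a-1}+2\mathcal E_a)\le0$, so $\mathcal E_{a-1}\le\frac23\mathcal E_a$. For the other shells we have $\mathcal E_{a-1}\le\mathcal E_a$. Thus
$$\|e_i\|^2=\mathcal E_0\le2W(2/3)^{13W}\le1/64 .\qquad\square$$

Write $w^k=w(S_k)$. If $F_0,\dots,F_k$ each have at most $64W$ elements, then Proposition 2 shows that every node has the data for (10) in pass $k$. By Lemma 1, each node in $F_{k+1}\setminus F_0$ then has $\|w_i^k\|>1/4$, and by (9) there are at most $32W$ such nodes. Each node outside $F_{k+1}$ has $\|w_i^k\|\le1/2$. By induction, for $k=0,\dots,p$,
$$|F_{k+1}|\le64W,\qquad\|\hat{\mathbf y}_i+w_i^k\|\le\tfrac34\quad\text{for }i\notin F_{k+1}. \tag{14}$$

The next lemma is the reason why the size of the multipliers enters only through a logarithm.

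*Lemma 2:* If $\beta<1$, then $\|w^k-w^*\|^2\le(2/3)^kW/(1-\beta)$ for $k=0,\dots,p$. For every $\beta\in(0,1]$ we have $\|w^p-w^*\|\le1/8$.

*Proof.* The problem that defines $w^*$ is polyhedral, so its constraint $\mathbf C(\hat{\mathbf y}+w)\le\mathbf d$ has an optimal multiplier $\mu^*\ge0$. The Lagrangian is minimized over $\mathcal K$ at $w^*$. Hence, for all $w\in\mathcal K$,
$$\tfrac12\|w\|^2+(\mu^*)^T\big(\mathbf C(\hat{\mathbf y}+w)-\mathbf d\big)=\tfrac12\|w^*\|^2+\tfrac12\|w-w^*\|^2. \tag{15}$$
Taking $w=w^\beta$ gives the usual Slater bound $(1-\beta)\mathbf d^T\mu^*\le W$.

Define the multiplier mass outside the working set by
$$m_k=\sum_{i\notin S_k}\mathbf d_i^T\mu_i^*,$$
with $S_{p+1}=S_p\cup F_{p+1}$. The definition of $Z_i(S_k)$ and (14) give
$$\hat{\mathbf y}_i+w_i^k\in\begin{cases}Y_i,&i\in S_k,\\ \frac32Y_i,&i\in S_{k+1}\setminus S_k,\\ \frac34Y_i,&i\notin S_{k+1}.\end{cases}$$
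Insert $w=w^k$ in (15) and use $\|w^k\|\le\|w^*\|$ to get
$$\tfrac12\|w^k-w^*\|^2\le(\mu^*)^T\big(\mathbf C(\hat{\mathbf y}+w^k)-\mathbf d\big)\le\tfrac12(m_k-m_{k+1})-\tfrac14m_{k+1}.$$
It follows that $m_{k+1}\le\frac23m_k$ and $\|w^k-w^*\|^2\le m_k$. This proves the first claim. Since $1/\ln(3/2)<5/2$, it also proves the second claim when $p$ equals the logarithmic term in (13).

Suppose instead that $p=32W$. The feasible sets in (8) are nested, so (4) and (9) give
$$\sum_{k=0}^{p-1}\|w^{k+1}-w^k\|^2\le2W.$$
Some $k<p$ therefore has $\|w^{k+1}-w^k\|\le1/4$. By (14), $\|\hat{\mathbf y}_i+w_i^{k+1}\|\le1$ for all $i\notin S_{k+1}$, so $\hat{\mathbf y}+w^{k+1}$ satisfies every constraint of (1). As $w^{k+1}$ solves a relaxation, it equals $w^*$. The later relaxations lie between this one and the full problem, so $w^p=w^*$. □

Lemma 2 and (14) show that the set $F$ in step 3 satisfies
$$|F|\le64W,\qquad\|\hat{\mathbf y}_i+w_i^*\|\le\tfrac78\quad\text{for }i\notin F. \tag{16}$$

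*Lemma 3:* Suppose that $F$ satisfies (16). Then the recursion (11) satisfies
$$\|v^t-w^*\|\le\tfrac14\|z^{t-1}-w^*\|,\qquad\|z^t-w^*\|\le\tfrac13\|z^{t-1}-w^*\|. \tag{17}$$
Moreover, $z_i^J$ and $\mu_i$ do not change when $F$ is replaced by $F\cap\mathcal B(i,r_2)$.

*Proof.* By (16), the constraints of nodes outside $F$ are inactive at $w^*$, so $w^*$ remains optimal when they are removed. For $v\in\mathcal V(F)$, the point $\Pi v$ is feasible in this reduced problem. Since $\Pi w^*=w^*$, we get $(\Pi^Tw^*)^T(v-w^*)\ge0$, that is,
$$w^*=\operatorname{proj}_{\mathcal V(F)}\big((I-\Pi^T)w^*\big).$$
For $w\in\mathcal K$ we have
$$\|(I-\Pi^T)w\|=\|(\Pi_0-\Pi)^Tw\|\le\tfrac14\|w\|. \tag{18}$$
Projections onto convex sets are nonexpansive, which gives the first inequality in (17). The second follows from $\|\Pi\|\le5/4$.

For the last claim, compare the runs with $F$ and with $F\cap\mathcal B(i,r_2)$. Among the shells $1,\dots,64W+J$ about $i$, choose $a_1>\dots>a_J$ that contain no node of $F$. Suppose that the two runs have the same $z^{t-1}$ on $\mathcal B(i,2\ell a_t)$, as they do for $t=1$. Then the points to be projected agree on $U=\mathcal B(i,2\ell a_t-\ell)$.

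The constraints of nodes in $\mathcal B(i,2\ell(a_t-1))$ are the same in both runs and involve only blocks of $v$ in $U$. All other constraints involve only blocks outside $U$. The projection thus splits into two independent problems, and the problem on $U$ is the same in both runs. Its solution and its minimum-norm multiplier coincide. Consequently $z^t$ agrees on $\mathcal B(i,2\ell(a_t-1))$. For $t<J$ this ball contains $\mathcal B(i,2\ell a_{t+1})$, and for $t=J$ it contains $i$. □

## V. Iteration bounds

We can now state the main result.

*Theorem 1:* Suppose that Assumption 1 holds, that $\epsilon\in(0,1]$ and $\beta\in(0,1]$, and that $\bar x\in\mathbb X(\beta,W)$. Algorithm 1 uses only short messages and ends after at most
$$K=\ell\Big(120\,W(p+3)+2\ln\frac1\epsilon\Big) \tag{19}$$
rounds, with $\ell$ and $p$ given by (5) and (13). Its output $\mathbf y$ is feasible in (1), $\mu\ge0$, and
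$$\tfrac12\mathbf y^T\mathbf H\mathbf y-D_N(\bar x,\lambda,\mu)\le\epsilon V_N(\bar x). \tag{20}$$
In particular, (2) holds and $\|\mathbf y-\mathbf y^*\|_{\mathbf H}^2\le2\epsilon V_N(\bar x)$.

*Proof.* By (16), Proposition 2, and Lemma 3, the blocks kept in step 3 belong to one global run of (11). The choice of $J$, together with (9) and (17), gives
$$\|z^J-w^*\|\le3^{-J}\sqrt{2W}\le\sqrt2/12<1/8 .$$
Thus $\|\mathbf y_i\|\le1$ for $i\notin F$ by (16), while $\mathbf y_i\in Y_i$ for $i\in F$ by construction. Since $z^J\in\mathcal K$, the trajectory $\mathbf y$ is feasible.

Next we bound the gap (3). Its last term vanishes by (12). The definition of $\lambda$ and (12) give
$$\begin{aligned}\mathbf y+\mathbf A^T\lambda+\mathbf C^T\mu&=\Pi^T(\mathbf y+\mathbf C^T\mu)\\&=\Pi^T\hat{\mathbf y}+\Pi^T(z^J-w^*)+(I-\Pi^T)(z^{J-1}-w^*)-(v^J-w^*).\end{aligned}$$
Since $\Pi^T=\Pi^T\Pi_0$, (6) bounds the first term by $\frac54\eta\|\mathbf y^*\|$. By (17) and (18), the norms of the other three terms sum to at most
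$$\big(\tfrac5{12}+\tfrac14+\tfrac14\big)\|z^{J-1}-w^*\|\le3^{1-J}\|w^*\|\le\eta\|\mathbf y^*-\hat{\mathbf y}\|\le\tfrac54\eta\|\mathbf y^*\|.$$
The total is at most $\frac58\sqrt\epsilon\,\|\mathbf y^*\|$, which proves (20). Feasibility of $\mathbf y$ then gives (2). Weak duality and (4) give the bound on $\mathbf y-\mathbf y^*$.

It remains to count rounds, using $\ell\ge5$ and $\ell\ge2\xi$.

- Step 1 takes $\ell_\eta\le2\ell+\frac\ell4\ln(1/\epsilon)$ rounds.
- Step 2 takes at most $119\ell W(p+1)$ rounds.
- Step 3 takes at most $141\ell W+2\ell J$ rounds, where $2J\le8W+\ln(1/\epsilon)$.
- Step 4 takes fewer than $\ell$ rounds.

The sum is at most $\ell\big(119Wp+271W+\frac54\ln(1/\epsilon)\big)\le K$. □

*Corollary 1:* Under the hypotheses of Theorem 1, suppose that the graph is a path, or that messages may have any length. Then a feasible $\mathbf y$ and multipliers satisfying (20) can be computed in at most
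$$\ell\big(360W+2\ln(1/\epsilon)\big)$$
rounds, for every $\beta\in(0,1]$. On a path, short messages suffice.

*Proof.* Replace step 2 by a single pass in which the records of all nodes are forwarded for $r_1$ rounds. On a path this needs one record per link, direction, and round. Each node solves (10) with $S$ equal to the set of all nodes, and $F$ is formed by the same threshold rule. By Lemma 1, (7), and (9), this set satisfies (16). The proof of Theorem 1 then applies with $p=0$. □

*Remark 3:* By Remark 1, one bound for all $\bar x\in\beta\mathbb X_N$ follows from an upper bound on $\bar x^TP\bar x$ over that set, which is the same offline computation as in [3]. For large $W$ and coarse accuracy, the bound in [3] can be smaller than (19). Both are known in advance, so the method with the smaller bound can be selected.

*Remark 4:* The condition $\|\mathbf y^\beta\|^2\le W$ is used only to obtain (7). The results therefore hold for every integer $W\ge1$ that satisfies (7). This requires a bound on the number of nodes with a large reference trajectory and on the correction needed to meet the tightened constraints. The total cost can be much larger.

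## VI. A worst-case example

We now examine how conservative the bounds are. Consider a path of $M$ nodes with $N=2$ and identity weights. Node $j$ has two states $x^{j,+},x^{j,-}$ and two inputs $u^j,s^j$. For $\alpha\in(0,1/2]$, the dynamics and constraints are
$$x_1^{j,\pm}=6\bar x^{j,\pm}\pm(u^j-u^{j-1})-\alpha s^j,\qquad|x^{j,\pm}|\le1,\quad|u^j|,|s^j|\le6, \tag{21}$$
where the term $u^{j-1}$ is absent for $j=1$. The inputs shown are those at time zero, since the inputs at time one vanish at the optimum. We have $\varrho=1$, $\|G\|=1$, and $\Phi=I+BB^T$ with $\|B\|^2\le8$. Hence $\xi,\tau\le3$ and $\ell\le11$ for all $M$ and $\alpha$.

*Theorem 2:* Let $\beta\in[1/2,1]$, let $\epsilon\in(0,1/16]$, and let $W\ge1$ be an integer. There are $M$ and $\alpha$ for which (21) has the following property. If a deterministic algorithm under Assumption 1, with messages of any length, achieves (2) in $k$ rounds for every $\bar x\in\mathbb X(\beta,W)$, then
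$$k\ge\max\Big\{\min\Big\{\frac W{24},\frac1{8(1-\beta)\sqrt\epsilon}\Big\},\ \frac12\ln\frac1\epsilon\Big\}-3, \tag{22}$$
where $1/0=\infty$.

*Proof.* Put $\tilde{\mathbf y}=-\mathbf A^T\lambda-\mathbf C^T\mu$. By (2), and by (3) with $\mathbf y=\mathbf y^*$,
$$\|\tilde{\mathbf y}-\mathbf y^*\|^2\le2\epsilon V_N(\bar x). \tag{23}$$
The component $\tilde u^j$ of $\tilde{\mathbf y}$ is determined by $\lambda_j$, $\lambda_{j+1}$, and $\mu_j$. For $j\ge k+2$ it does not depend on the initial state of node 1.

We use initial conditions with $6\bar x^{1,\pm}=c\mp\gamma$ and $6\bar x^{j,\pm}=c$ for $j\ge2$. With $u^0:=\gamma$ and $\Delta_j=u^j-u^{j-1}$, the dynamics become
$$x_1^{j,\pm}=c\pm\Delta_j-\alpha s^j.$$
We construct one system for each term in the maximum in (22). The theorem follows by choosing the system for the larger term.

*First term.* Put $\delta=1-\beta$ and $M=\lfloor\min\{W/12,\,1/(4\delta\sqrt\epsilon)\}\rfloor$. There is nothing to prove if $M<2$. Otherwise take
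$$\alpha=\max\{\delta,1/M\},\qquad c=1+2\alpha,\qquad\gamma=\pm1/(M\alpha),$$
so that $16\epsilon\le\gamma^2\le1$. The inputs $u^j=\gamma$ and $s^j=2+\delta/\alpha\le3$ give $x_1^{j,\pm}=\beta$ and a trajectory of squared norm at most $12M\le W$. Both initial conditions thus lie in $\mathbb X(\beta,W)$.

Let $\sigma_j=\alpha(s^j-2)$. Feasibility requires $\sigma_j\ge|\Delta_j|$, and hence $|u^j-\gamma|\le\sum_l\sigma_l$. Twice the cost of a feasible trajectory is therefore at least
$$\begin{aligned}\sum_j\Big[2(1-\sigma_j)^2+\Big(2+\frac{\sigma_j}\alpha\Big)^2+(u^j)^2\Big]&\ge M(6+\gamma^2)+\Big(\frac4\alpha-4-2M|\gamma|\Big)\sum_j\sigma_j\\&\ge M(6+\gamma^2),\end{aligned}$$
since $4/\alpha-4\ge2/\alpha=2M|\gamma|$. The feasible choice $u^j=\gamma$, $s^j=2$ attains this value. It is thus the solution, and $2V_N(\bar x)\le7M$.

If $k\le M/2-1$, at least $M/2$ of the components $\tilde u^j$ are the same for the two signs of $\gamma$. For one of the signs,
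$$\|\tilde{\mathbf y}-\mathbf y^*\|^2\ge\gamma^2M/2\ge8\epsilon M,$$
which contradicts (23). So $k>M/2-1$, which gives the first term.

*Second term.* Take $M=\lceil\ln(1/\epsilon)\rceil$, $\alpha=1/2$, $c=0$, and $\gamma\in\{0,1/4\}$. Comparison with zero inputs shows that the solution without inequality constraints has squared norm at most $2\gamma^2\le1/8$. It therefore solves (1), and $\bar x\in\mathbb X(\beta,W)$. Its optimality conditions are $s^j=0$ and
$$5u^j=2u^{j-1}+2u^{j+1},\qquad j=1,\dots,M,$$
where $u^{M+1}:=u^M$. Replacing every $u^j$ by $|u^j|$ does not increase the cost, so $u^j\ge0$ by uniqueness. Hence $u^j\ge(2/5)^j\gamma\ge e^{-j}\gamma$.

Suppose that $k<\frac12\ln(1/\epsilon)-3$, so that $k+2\le M$. For $\gamma=0$, (23) forces $\tilde{\mathbf y}=0$. Then $\tilde u^{k+2}=0$ also for $\gamma=1/4$, and (23) gives $e^{-2(k+2)}\le2\epsilon$. This contradicts the assumption on $k$. □

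For $\beta\ge1/2$, $\epsilon\le1/16$, and $(1-\beta)\sqrt\epsilon\le1/W$, the lower bound is $\max\{W/24,\frac12\ln(1/\epsilon)\}-3$. In this range, over systems with $\ell\le11$, Corollary 1 has the optimal order $W+\log(1/\epsilon)$, and Theorem 1 is optimal up to a factor of order $p$.

## VII. Conclusions and future work

For the DMPC problem of [3], we have given an a priori communication bound that is logarithmic in the accuracy, at most logarithmic in $1/(1-\beta)$, and finite on the boundary of the feasible set. For given $W$ and $\ell$, it is independent of the network size and of any degeneracy in the constraints. The method also returns an exactly feasible trajectory. The numerical constants have not been optimized, and the results concern communication rather than running time. It remains open whether the factor $p$ is necessary for short messages on general graphs, and whether the same bound can be reached with local problems as small as those in [3].
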